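\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\R{\mathbb R}
\def\la{\langle}
\def\ra{\rangle}
\def\O{\Omega}
\def\ve{\varepsilon}
\def\al{\alpha}
\def\dist{\mathop{\rm dist}\nolimits}
\def\h{\hfill$\triangle$\medskip}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf MORSE-SARD THEOREMS AND COUNTEREXAMPLES FOR A GENERALIZED FERMAT-TORRICELLI PROBLEM}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} We consider the minimization of the sum of Euclidean distances to $n\ge2$ closed subsets of $\R^d$, $d\ge2$. We ask whether the points outside these sets that satisfy the necessary optimality condition of Mordukhovich and Nam produce a null set of cost values. This is true for all closed sets if and only if $d=2$ or $(d,n)=(3,2)$. In the other cases the values can fill an interval, and we study how many derivatives of the boundaries of compact bodies are needed to prevent this. The answer is exactly $d-1$ for two bodies and exactly $d$ for three. For $n\ge3$ it is asymptotic to $(n-1)d/2$ as $n/d\to0$, and it is always of order $d\min\{n,d\}$. The sharp upper estimates come from a Morse-Sard theorem in which the variables of partial minimization count one half. The examples also show that the Sard theorem for the distance to a single compact, possibly disconnected, hypersurface requires smoothness of order $d^2$.}

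\section{Introduction and Problem Formulation}

The classical Fermat-Torricelli problem asks for a point whose total distance to three given points is least. Unless the solution is one of these points, it is characterized by Torricelli's rule: the three segments issuing from it make angles of $120^\circ$. Mordukhovich and Nam \cite{mn} replaced the points by closed target sets and extended this rule by means of generalized differentiation; see also \cite{mns}. Their condition characterizes the solutions for convex targets and is only necessary otherwise. We ask how much it can rule out in the nonconvex case.

Let $d,n\ge2$, and let $\O_1,\ldots,\O_n$ be nonempty closed subsets of the Euclidean space $\R^d$. The problem under consideration is
\begin{equation}\label{ft}
\mbox{minimize }\;D(x):=\sum_{i=1}^n\dist(x;\O_i),\quad x\in\R^d.
\end{equation}
By \cite[Theorem~4.3]{mn}, a local solution $x\notin\bigcup_i\O_i$ has nearest points $\omega_i\in\O_i$ such that
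\begin{equation}\label{stat}
\sum_{i=1}^na_i=0,\quad\mbox{where }\;a_i:=\frac{x-\omega_i}{\rho_i},\quad\rho_i:=\|x-\omega_i\|.
\end{equation}
Whenever a point $x\notin\bigcup_i\O_i$ and its nearest points $\omega_i$ satisfy \eqref{stat}, we call $(x,\omega_1,\ldots,\omega_n)$ a {\em stationary configuration}, $x$ a {\em stationary point}, and $D(x)$ a {\em stationary value}. There are only countably many locally optimal values, since each is the minimum of $D$ over a rational ball. We say that \eqref{ft} has the {\em Sard property} if its stationary values form a Lebesgue null set. Properties of this type are standard hypotheses in the analysis of nonconvex subgradient methods; see, e.g., \cite{ddkl}.

Points of the targets are excluded throughout the paper. With them the question has a negative answer already on the line: if $\O_1\subset[0,1]$ is a Cantor set of positive measure and $\O_2=\{2\}$, then every point of $\O_1$ satisfies the in-set condition of \cite{mn}.

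We prove that the Sard property holds for all closed targets if and only if $d=2$ or $(d,n)=(3,2)$. To describe the other cases, call a compact $d$-dimensional $C^r$ submanifold with boundary of $\R^d$ a {\em $C^r$ body}. Let $r(d,n)$ be the least positive integer $r$ such that the Sard property holds for any $n$ such bodies. We obtain the exact values
\begin{equation}\label{exact}
r(d,2)=d-1\;\;(d\ge4),\qquad r(d,3)=d\;\;(d\ge3),\qquad r(3,n)=3\;\;(n\ge3).
\end{equation}
Since $D$ is a function of $d$ variables, one might expect that $d$ derivatives always suffice. This is false. For all $d,n\ge3$ we show that
\begin{equation}\label{asym}
\frac{(n-1)(d-n-1)}2\le r(d,n)\le d+\Big\lceil\frac{(n-3)(d-3)}2\Big\rceil,
\end{equation}
\begin{equation}\label{order}
\frac1{16}\,d\min\{n,d\}\le r(d,n)\le4d\min\{n,d\}.
\end{equation}
Both sides of \eqref{asym} are asymptotic to $(n-1)d/2$ as $n/d\to0$, while \eqref{order} shows that the growth in $n$ saturates at order $d^2$. The extra derivatives are needed because a stationary point can be a center of curvature of many targets at once.

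For smooth functions, the classical theorem and counterexample are due to Morse \cite{morse} and Whitney \cite{w35}. The work closest to ours concerns the distance to {\em one} set, for which a point outside the set is called {\em critical} if it lies in the convex hull of its nearest points. Ferry \cite{ferry} proved that the critical values form a null set for $d\le3$ and gave a counterexample for $d=4$; see Fu \cite{fu} and Rataj and Zaj\'\i\v cek \cite{rz} for refinements. Our results for two targets parallel these and use standard arguments. The planar case also follows from known results on proximal critical points \cite{afg}. The main contributions of this paper concern $d,n\ge3$.

Sard theorems for the distance to a smooth submanifold were proved by Itoh and Tanaka \cite{it} in low dimensions and by Rifford \cite{rif} in general; see \cite{bddr} for finite smoothness. Applying the Morse-Sard theorem to a function of $d+1$ nearest points on a hypersurface uses about $d^2$ derivatives, whereas Whitney's example gives only a linear lower bound. We show that the quadratic order is necessary. We are not aware of an earlier superlinear lower bound.

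Section~2 collects the classical tools that we need. Section~3 establishes a Morse-Sard theorem for critical points that are minimizers in some of the variables. Section~4 contains the positive results on \eqref{ft}, and Section~5 contains the examples. Orders of smoothness are integers, and $C$ denotes constants that may change from line to line.

\section{Tools of Real Analysis}

The Morse-Sard theorem \cite{morse} states that a real $C^r$ function of at most $r$ variables has a null set of critical values. We use it in the following familiar form.

\begin{Lemma}\label{corank} {\bf (critical points of small corank).} Let $\Phi$ be a $C^r$ function on a manifold, $r\ge2$. Its values at the critical points where the Hessian has a kernel of dimension at most $r$ form a null set.
\end{Lemma}
{\bf Proof.} Near such a point choose coordinates $(p,q)$ with $\Phi_{pp}$ invertible and $\dim q\le r$. The equation $\Phi_p=0$ defines a $C^{r-1}$ mapping $p(q)$. The function $\Phi(p(q),q)$ is of class $C^r$, since its gradient is $\Phi_q(p(q),q)$. Apply the Morse-Sard theorem to it, and pass to a countable cover. \h

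The next lemma is the planar case of a density argument of Bates \cite{bates}.

\begin{Lemma}\label{plane} {\bf (quadratically flat functions on the plane).} If $E\subset\R^2$ and $f\colon E\to\R$ satisfies $|f(x)-f(x')|\le C\|x-x'\|^2$, then $f(E)$ is null.
\end{Lemma}
{\bf Proof.} We may assume that $E$ is compact. Coverings by squares show that planar null sets have null images, so it suffices to consider density points $x$ of $E$. Fix an integer $J$. Every $x'\in E$ sufficiently close to $x$ is joined to $x$ by a chain in $E$ with $J$ steps of length at most $2\|x'-x\|/J$. Hence $|f(x')-f(x)|\le4C\|x'-x\|^2/J$. Let $E_j$ be the set of $x\in E$ for which this inequality holds whenever $\|x'-x\|\le1/j$. Covering by small squares shows that $f(E_j)$ has outer measure $O(1/J)$, uniformly in $j$. The sets $E_j$ increase, so we can let $j\to\infty$ and then $J\to\infty$. \h

\begin{Lemma}\label{ext} {\bf (flat extensions).} Let $Y\subset\R^m$ be compact, and let $G\colon Y\to\R^j$ satisfy $\|G(y)-G(y')\|\le C\|y-y'\|^s$ for some $s>r$. Then $G$ has a $C^r$ extension to $\R^m$ with values in the convex hull of $G(Y)$, whose derivatives of orders $1,\ldots,r$ vanish on $Y$.
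\end{Lemma}
This is Whitney's extension theorem \cite{w34} for a field of constant polynomials. The assertion on the values holds because, outside $Y$, Whitney's extension is $\sum_\nu\varphi_\nu G(y_\nu)$ with $y_\nu\in Y$ and a nonnegative partition of unity $\{\varphi_\nu\}$.

We also need three facts of semialgebraic geometry.

{\bf (S1)} Sets defined by first-order formulas over the real field are semialgebraic. Thus membership in them is decided by the signs of finitely many polynomials \cite{dries}.

{\bf (S2)} Any $J$ polynomials of bounded degree on $\R^d$ realize $O(J^d)$ sign vectors in $\{-1,0,1\}^J$ \cite{pr}.

{\bf (S3)} Let sets $G\subset\R^d$ and functions $f\colon G\to\R$ range over a fixed semialgebraic family. Then $f(G)$ is a union of a uniformly bounded number of points and open intervals such that, on each interval, $f$ has a $C^1$ right inverse with monotone coordinates. This follows from definable choice and cell decomposition \cite{dries}.

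\section{Critical Values under Partial Minimization}

In this section $z=(x,y)\in\R^k\times\R^m$ and $\pi z:=x$. For $0<\eta\le1$, we say that $z$ and $z'=(x',y')$ are {\em $\eta$-close} if
\[
\|x-x'\|\le\eta^2\quad\mbox{and}\quad\|y-y'\|\le\eta.
\]
The following lemma is a two-scale version of Morse's decomposition \cite{morse}, whose induction scheme we follow. A different version with parameters appears in \cite{moreira}.

\begin{Lemma}\label{paths} {\bf (two-scale decomposition).} Let $Z\subset\R^k\times\R^m$, and let $q\ge0$ be an integer. Then $Z$ is a countable union of bounded sets $Z_j$ with the following property. For any $\eta$-close $z,z'\in Z_j$ there are a point $z''=(x',y'')$, a path $\Gamma_1$ from $z$ to $z''$ of length $O(\eta^2)$, and a path $\Gamma_2\subset\{x'\}\times\R^m$ from $z''$ to $z'$ of length $O(\eta)$ such that
\begin{equation}\label{small}
\int_{\Gamma_1}|f|\,ds=o(\eta^{2p})\quad\mbox{and}\quad\sup_{\Gamma_2}|f|=o(\eta^p)
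\end{equation}
for every $0\le p\le q$ and every $f\in C^p(\R^k\times\R^m)$ vanishing on $Z$. For fixed $j$ and $f$, the estimates are uniform in $z,z'$ as $\eta\downarrow0$.
\end{Lemma}
{\bf Proof.} For $p=0$, the estimates \eqref{small} follow from the length bounds and continuity. So for $q=0$ we can use two segments meeting at $(x',y)$. We proceed by induction on $q+k+m$, assuming that $q\ge1$ and $p\ge1$.

Let $I$ be the set of $C^q$ functions vanishing on $Z$. Split $Z$ into three parts: the set $Z^0$ where $\nabla g=0$ for all $g\in I$, the set $Z^1$ where $\nabla_yg\ne0$ for some $g\in I$, and the remainder $Z^2$. It suffices to decompose each part locally.

{\em The set $Z^0$.} Apply the induction hypothesis to $Z^0$ and $q-1$. Only the case $p=q$ remains to be checked. If $f\in I$, then its partial derivatives are $C^{q-1}$ functions vanishing on $Z^0$. Integrating them from $z$ gives $\sup_{\Gamma_1}|f|=o(\eta^{2q-2})$, and multiplication by the length of $\Gamma_1$ gives the first estimate. Integrating them from $z'$ along $\Gamma_2$ gives the second.

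{\em The set $Z^1$.} Near a point of $Z^1$, after renumbering the coordinates, $Z$ lies in a graph $y_1=G(x,\hat y)$, where $y=(y_1,\hat y)$. We may take $G$ globally defined, of class $C^q$, and compactly supported. Put $\psi(x,\hat y):=(x,G(x,\hat y),\hat y)$, and apply the induction hypothesis to $\psi^{-1}(Z)$ with the same $q$. The images of the resulting paths under $\psi$ have the required properties, because $\psi$ is Lipschitzian, is of class $C^q$, and preserves $x$.

{\em The set $Z^2$.} Near a point of $Z^2$, the set $Z$ lies similarly in a graph $x_1=G(\hat x,y)$, and $\nabla_yG=0$ at the nearby points corresponding to $Z^2$. Put $\psi(\hat x,y):=(G(\hat x,y),\hat x,y)$, and apply the induction hypothesis to
\[
\hat Z:=\psi^{-1}(Z)\cap\{\nabla_yG=0\}
\]
with the same $q$. For $\eta$-close points $z,z'$ in the image of one piece of $\hat Z$, we get paths $\hat\Gamma_1,\hat\Gamma_2$ meeting at a point $\hat z''$. Since $\nabla_yG$ is of class $C^{q-1}$ and vanishes on $\hat Z$, it is $o(\eta^{q-1})$ on $\hat\Gamma_2$. Only $y$ varies along this path, and therefore
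\begin{equation}\label{straight}
|G-x_1'|=o(\eta^q)\quad\mbox{on }\;\hat\Gamma_2.
\end{equation}
Take $z'':=(x_1',\hat z'')$ and $\Gamma_2:=\{x_1'\}\times\hat\Gamma_2$. Let $\Gamma_1$ be $\psi(\hat\Gamma_1)$ followed by the segment from $\psi(\hat z'')$ to $z''$. Both ends of this segment are within $O(\eta^2)$ of $z$, so the length bounds hold.

The estimates \eqref{small} hold for $f\circ\psi$ on $\hat\Gamma_1$ and $\hat\Gamma_2$. By \eqref{straight} and the local Lipschitz continuity of $f$, we get $f=o(\eta^p)$ on $\Gamma_2$ and on the added segment. The segment has length $o(\eta^q)$, so its contribution to the integral is $o(\eta^{p+q})$, which is $o(\eta^{2p})$. \h

For $z\in Z$, let $L(z)$ be the intersection of the kernels of $dg(z)$ over all $C^2$ functions $g$ that vanish on $Z$ near $z$.

\begin{Theorem}\label{half} {\bf (Morse-Sard theorem under partial minimization).} Let $\Phi$ be a $C^r$ function, $r\ge2$, on an open subset of $\R^k\times\R^m$. Let $Z$ be a set of critical points $(x,y)$ of $\Phi$ at which $y$ is a local minimizer of $\Phi(x,\cdot)$. If
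\begin{equation}\label{dim}
\dim L(z)+\dim\pi L(z)\le2r-2\quad\mbox{for all }\;z\in Z,
\end{equation}
then $\Phi(Z)$ is null. In particular, this is so whenever $r\ge k+m/2+1$.
\end{Theorem}
{\bf Proof.} Localizing and using a cutoff, we may assume that $\Phi$ is defined everywhere. Apply Lemma~\ref{paths} with $q=r-1$, and subdivide the pieces so that the radius of local minimality is bounded below on each $Z_j$. For $\eta$-close $z,z'\in Z_j$, the first estimate in \eqref{small}, applied to the partial derivatives of $\Phi$, gives $\Phi(z'')=\Phi(z)+o(\eta^{2r-2})$. For small $\eta$, minimality gives $\Phi(z')\le\Phi(z'')$. Exchanging $z$ and $z'$, we conclude that
\begin{equation}\label{osc}
|\Phi(z')-\Phi(z)|=o(\eta^{2r-2}).
\end{equation}

Fix now $z_0\in Z$, and put $e:=\dim L(z_0)$. Near $z_0$, the set $Z$ lies in an $e$-dimensional $C^2$ manifold $M$, and $L(z)\subset T_zM$. Thus $L(z)=T_zM$ on the set $V$ of those $z\in Z$ in a small neighborhood of $z_0$ for which $\dim L(z)=e$. Countably many such sets $V$ cover $Z$.

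Cover $V$ by $O(\eta^{-e})$ balls of radius $\eta/2$ centered in $V$. In the ball with center $z$, the manifold $M$ stays within $O(\eta^2)$ of $z+L(z)$. By \eqref{dim}, the image under $\pi$ of this part of $M$ is covered by $O(\eta^{-(2r-2-e)})$ sets of diameter $\eta^2$. Hence $V$ is covered by $O(\eta^{-(2r-2)})$ sets consisting of mutually $\eta$-close points. By \eqref{osc}, the outer measure of $\Phi(V\cap Z_j)$ is $o(1)$, which completes the proof. \h

\section{Generalized Fermat-Torricelli Problem: Validity of the Sard Property}

For $\delta>0$, let $\Sigma_\delta$ be the set of stationary points with $\|x\|\le1/\delta$ and all $\rho_i\ge\delta$. The Sard property means that every $D(\Sigma_\delta)$ is null. Put $\widetilde D:=\sum_i\dist(\cdot;\partial\O_i)$. Summing the inequalities
\[
\|x+u-\omega_i\|\le\rho_i+\la a_i,u\ra+\frac{\|u\|^2}{2\rho_i}
\]
and using \eqref{stat}, we obtain
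\begin{equation}\label{quad}
D(x')\le\widetilde D(x')\le D(x)+\frac n{2\delta}\|x'-x\|^2\quad\mbox{for all }\;x\in\Sigma_\delta,\;x'\in\R^d.
\end{equation}
In particular,
\begin{equation}\label{flat}
|D(x')-D(x)|\le\frac n{2\delta}\|x'-x\|^2\quad\mbox{for all }\;x,x'\in\Sigma_\delta.
\end{equation}

\begin{Theorem}\label{closed} {\bf (arbitrary closed targets).} The Sard property holds for all closed targets if $d=2$ or $(d,n)=(3,2)$.
\end{Theorem}
{\bf Proof.} For $d=2$, combine \eqref{flat} with Lemma~\ref{plane}.

Let $(d,n)=(3,2)$ and $\ve:=\delta/2$. We pass to a parallel surface; cf.\ \cite{fu}. For each $x\in\Sigma_\delta$, fix a stationary configuration and put
\[
a:=a_1=-a_2,\qquad p:=\omega_1+\ve a,\qquad q:=\omega_2-\ve a.
\]
Then $\dist(p+ta;\O_1)=\ve+t$ for $|t|\le\ve$. If primes refer to another point of $\Sigma_\delta$, it follows that $\|p'-p\pm\ve a\|\ge\ve$ and $\|p'-p\pm\ve(a+a')\|\ge2\ve$. Squaring, and adding the last two inequalities, gives
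\[
|\la a,p'-p\ra|\le\frac{\|p'-p\|^2}{2\ve},\qquad\|a'-a\|\le\frac{\|p'-p\|}\ve.
\]
The same holds with $q$ in place of $p$. Put $\Delta:=D(x')-D(x)$. Since $q-p=(D(x)-2\ve)a$, we have
\[
q'-q=p'-p+\Delta a+(D(x')-2\ve)(a'-a).
\]
Taking the inner product with $a$ and using $\la a,a'-a\ra=-\|a'-a\|^2/2$, we get
\[
|\Delta|\le C\big(\|p'-p\|^2+\|q'-q\|^2\big)\le C\big(\|p'-p\|^2+\Delta^2\big).
\]
Split $\Sigma_\delta$ into finitely many parts on which $D$, $p$, and $a$ vary sufficiently little. On each part, $|\Delta|\le C\|p'-p\|^2$ and $\|p'-p\|\le2\|P(p'-p)\|$, where $P$ projects onto the plane orthogonal to one fixed value of $a$. Lemma~\ref{plane} now applies to $D$ as a function of $Pp$. \h

\begin{Theorem}\label{smooth} {\bf (smooth targets).} Let $d\ge3$, and let the targets be $C^r$ bodies. The Sard property holds in each of the following cases:

{\bf (i)} $n=2$ and $r\ge d-1$.

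{\bf (ii)} $n\ge3$ and $r\ge d+(n-3)(d-3)/2$.
\end{Theorem}
{\bf Proof.} In case (i), a stationary configuration gives a critical point of $\|\omega_1-\omega_2\|^2$ on $\partial\O_1\times\partial\O_2$ with the value $D(x)^2$. The two tangent spaces coincide, and the mixed block of the Hessian is $-2I$. Its kernel thus has dimension at most $d-1$, and Lemma~\ref{corank} applies.

In case (ii), consider the function $\Phi:=\sum_i\|x-\omega_i\|$ on $\R^d\times\prod_i\partial\O_i$. Near a stationary configuration $z$, it is of class $C^r$. Moreover, $z$ is critical for $\Phi$ and minimizes it in $(\omega_1,\ldots,\omega_n)$.

Given $z$, let $P_i$ be the orthogonal projection onto $a_i^\perp$. Parametrize $\partial\O_i$ near $\omega_i$ by
\[
\omega_i(v)=\omega_i+v+g_i(v)a_i,\quad v\in a_i^\perp,
\]
where $g_i(0)=0$ and $\nabla g_i(0)=0$. Then
\begin{equation}\label{exp}
\|x+u-\omega_i(v)\|^2=\rho_i^2+2\rho_i\la a_i,u\ra+\|u\|^2-2\la u,v\ra+\la B_iv,v\ra+o(\|u\|^2+\|v\|^2),
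\end{equation}
where $B_i:=I-\rho_i\nabla^2g_i(0)$ acts on $a_i^\perp$. Put
\[
W_i:=\ker B_i,\quad W:=W_1+\cdots+W_n,\quad\ell_i:=\dim W_i,\quad\ell:=\dim W.
\]
We treat the configurations in three groups.

{\em Case $\ell=0$.} All the $B_i$ are invertible. The Hessian of $\Phi$ therefore has a kernel of dimension at most $d\le r$, and Lemma~\ref{corank} applies.

{\em Case $\ell\ge d-2$.} Let $x\in\Sigma_\delta$. Fix a unit vector $w\in W_i$ and a number $K>0$. In deriving \eqref{quad}, replace $\omega_i$ by $\omega_i(K\la u,w\ra w)$. By \eqref{exp}, this gives
\[
D(x+u)\le D(x)+\frac n{2\delta}\|u\|^2-\frac K{\rho_i}\la u,w\ra^2+o(\|u\|^2).
\]
Compare this with \eqref{flat}. Since $K$ is arbitrary, $\la u,w\ra=o(\|u\|)$ as $u\to0$ with $x+u\in\Sigma_\delta$. Hence $\dist(u;W^\perp)=o(\|u\|)$, where $\dim W^\perp\le2$.

Fix a countable dense family of orthogonal projections of rank two. We have shown that there are a member $P$ of this family and an integer $j$ such that
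\[
\|x'-x\|\le2\|P(x'-x)\|\quad\mbox{for all }\;x'\in\Sigma_\delta\;\mbox{ with }\;\|x'-x\|\le1/j.
\]
Group the points $x$ according to $(P,j)$, and split each group into finitely many sets of diameter at most $1/j$. On each of these sets, \eqref{flat} allows us to apply Lemma~\ref{plane} to $D$ as a function of $Px$.

{\em Case $1\le\ell\le d-3$.} Here $r\ge d\ge4$. Let $Z$ consist of the stationary configurations that lie in a fixed product of charts and have fixed values of $\ell_1,\ldots,\ell_n,\ell$. We verify \eqref{dim} at $z\in Z$. The dimensions in \eqref{dim} do not depend on the charts of the boundaries, so we use those introduced above.

Put $F_i(x,v):=\|x-\omega_i(v)\|^2/2$. The $C^2$ functions $\nabla_vF_i$ and $\nabla_x\Phi$ vanish on $Z$. Differentiating them shows that every $(u,v_1,\ldots,v_n)\in L(z)$ satisfies
\begin{equation}\label{ker}
B_iv_i=P_iu\;\mbox{ for all }\;i,\qquad\sum_{i=1}^n\frac{P_iu-v_i}{\rho_i}=0.
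\end{equation}
Therefore $U:=\pi L(z)$ is contained in $W^\perp$. The vectors of $L(z)$ with $u=0$ satisfy $v_i\in W_i$ and $\sum_iv_i/\rho_i=0$, so they form a space of dimension $\nu\le\sum_i\ell_i-\ell$.

We claim that $a_i\notin U$ whenever $W_i\ne\{0\}$. Take a unit vector $w\in W_i$, and let $G$ be the determinant of the bilinear form $\nabla^2_vF_i$ restricted to the fixed space $({\rm range}\,B_i)\oplus\R w$. The rank of $\nabla_v^2F_i$ is constant on $Z$, so the $C^2$ function $G$ vanishes on $Z$ near $z$. Its differential at $z$ is a nonzero multiple of that of $\nabla_v^2F_i[w,w]$. Suppose that a vector of $L(z)$ has $u=a_i$. Then $v_i\in W_i$ by \eqref{ker}, and we get
\[
0=-\nabla^2g_i(0)[w,w]+\nabla_v^3F_i(x,0)[v_i,w,w].
\]
The first term equals $-1/\rho_i$, since $B_iw=0$. The second term is zero: the restriction of $F_i(x,\cdot)$ to $W_i$ has a minimum with zero Hessian at the origin, so its third derivative vanishes there. This contradiction proves the claim.

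If $W_i=W$ for some $i$, then $a_i\in W^\perp\setminus U$, and thus $\dim U\le d-\ell-1$ and $\nu\le(n-1)\ell$. Otherwise $\dim U\le d-\ell$ and $\nu\le(n-1)\ell-n$. In both situations,
\[
\dim L(z)+\dim\pi L(z)=2\dim U+\nu\le2d-2+(n-3)\ell\le2r-2.
\]
Theorem~\ref{half} completes the proof. \h

The next estimate does not depend on $n$. Its proof uses Yomdin's method of semialgebraic approximation; see \cite{yc}.

\begin{Theorem}\label{many} {\bf (any number of targets).} The Sard property holds for any finite number of $C^r$ bodies in $\R^d$ if $r>4d(d-1)$.
\end{Theorem}
{\bf Proof.} Fix $\delta>0$. The constants below do not depend on the small parameter $\eta$. Put $\ve:=\eta^{r/2}$.

Let $\psi(x,c)$ be the distance from $x$ to the image of $[0,1]^{d-1}$ under the polynomial mapping of degree less than $r$ with coefficient vector $c$. This is a semialgebraic function of $(x,c)$. Cover each $\partial\O_i$ by finitely many parametrized cubes, divide these into cubes of side comparable to $\eta$, and replace the parametrizations by Taylor polynomials. We obtain $O(\eta^{1-d})$ vectors $c_{ij}$ such that
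\[
f:=\sum_{i=1}^n\min_j\psi(\cdot,c_{ij})\quad\mbox{satisfies}\quad\sup|f-\widetilde D|\le C\ve^2.
\]
Given $x\in\Sigma_\delta$, let $\hat x$ maximize $f-(1+n/(2\delta))\|\cdot-x\|^2$. By \eqref{quad}, we have $\|\hat x-x\|\le C\ve$ and $|f(\hat x)-D(x)|\le C\ve^2$. Maximality also gives
\begin{equation}\label{slope}
f(x')\le f(\hat x)+C_1\ve\|x'-\hat x\|\quad\mbox{for all }\;x'\;\mbox{ near }\;\hat x.
\end{equation}
All the points $\hat x$ lie in a fixed ball $\mathcal B$.

By (S1), the comparisons between the functions $\psi(\cdot,c_{ij})$ are decided by the signs of $O(\eta^{2-2d})$ polynomials of bounded degree. By (S2), there are $O(\eta^{-2d(d-1)})$ nonempty sign classes $\sigma\subset\R^d$. On each class, $f$ agrees with a function $f_\sigma=\sum_i\psi(\cdot,c_{ij_i})$. Furthermore, $\sigma$ is relatively open in the zero set $V_\sigma$ of one polynomial of bounded degree, namely the sum of squares of those polynomials that have sign zero on $\sigma$.

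Let $G_\sigma$ be the set of points $\hat x\in V_\sigma\cap\mathcal B$ at which \eqref{slope} holds for the restriction of $f_\sigma$ to $V_\sigma$. Each maximizer above belongs to the set $G_\sigma$ of its own class. The pairs $(G_\sigma,f_\sigma)$ belong to a semialgebraic family that does not depend on $\eta$, so (S3) applies. A right inverse $\gamma$ from (S3) satisfies $1\le C_1\ve\|\gamma'\|$ by \eqref{slope}. Its length is bounded, since it stays in $\mathcal B$ and has monotone coordinates. Hence its interval of definition has length $O(\ve)$.

We conclude that $D(\Sigma_\delta)$ is covered by $O(\eta^{-2d(d-1)})$ intervals of length $O(\eta^{r/2})$. It remains to let $\eta\downarrow0$. \h

\section{Generalized Fermat-Torricelli Problem: Examples and Lower Bounds}

Our examples represent an interval as a sum of thin Cantor sets, an idea used for smooth functions by Grinberg \cite{grin}. Let $N\ge2$, and let $A$ be the set of sequences $\al=(\al_j)_{j\ge1}$ with terms in $\{0,\ldots,N-1\}$. For $0<\theta\le1/(2N)$, put $S_\theta(\al):=\sum_j\al_j\theta^j$. If $\al$ and $\al'$ first differ at the index $j$, then
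\begin{equation}\label{digits}
\theta^j/2\le|S_\theta(\al)-S_\theta(\al')|\le N\theta^j.
\end{equation}
Given $k\ge2$, put $c_i:=N^{i-1}S_{N^{-k}}$ for $i=1,\ldots,k$. Expansion in base $N^k$ shows that
\begin{equation}\label{fill}
c_1(\al^1)+\cdots+c_k(\al^k)\;\mbox{ runs over }\;[0,N^{-kJ}]
\end{equation}
when $\al^1,\ldots,\al^k$ run over the sequences whose first $J$ terms vanish. We call such sequences {\em small} when $J$ is sufficiently large.

Near a boundary point, a closed set with $C^r$ boundary is the image of a half-space under a $C^r$ diffeomorphism. Take in this half-space a small smooth convex body with a flat face around the corresponding point. Its image is a $C^r$ body diffeomorphic to a ball, which lies in the given set and coincides with it near the given point. We call this operation {\em cutting} the set at that point. Nearest points that survive the cutting remain nearest.

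The first example perturbs the configuration of Viviani's theorem, in which the sum of distances to the sides of a regular polygon is constant.

\begin{Theorem}\label{viviani} {\bf (nearly flat targets).} Let $k:=d-1$ if $n=2$ and $k:=d$ if $n\ge3$, and suppose that $k\ge3$. Then there are $n$ pairwise disjoint $C^{k-1}$ bodies in $\R^d$, each diffeomorphic to a ball, whose stationary values contain a nondegenerate interval. These values are taken at stationary points with a unique nearest point in each body.
\end{Theorem}
{\bf Proof.} Choose $N$ with $k\log N/\log(2N)>k-1$, and put $t:=S_{1/(2N)}$. By \eqref{digits} and Lemma~\ref{ext}, there are $C^{k-1}$ functions $f_1,\ldots,f_k$ on $\R$ with $f_j(t(\al))=c_j(\al)$ and $f_j'=f_j''=0$ on $t(A)$.

Let $e_i:=(\cos(2\pi i/n),\sin(2\pi i/n),0,\ldots,0)$ for $i=1,\ldots,n$. Choose independent linear forms $\lambda_1,\ldots,\lambda_{d-1}$ vanishing at $e_1$. If $n\ge3$, add a form $\lambda_d$ vanishing at $e_2$ but not at $e_1$. Put $g_1:=\sum_{j<d}f_j\circ\lambda_j$, put $g_2:=f_d\circ\lambda_d$ if $n\ge3$, and let all the other $g_i$ be zero. Each $g_i$ is constant in the direction $e_i$. Obtain $\O_i$ by cutting the set
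\[
\{\omega\mid\la e_i,\omega\ra\ge1+g_i(\omega)\}
\]
at $e_i$, within a small ball on which $\|\nabla^2g_i\|\le1/2$.

Given small $\al^1,\ldots,\al^k$, take $x$ near the origin with $\lambda_j(x)=t(\al^j)$ for all $j$. Put $\rho_i:=1+g_i(x)-\la e_i,x\ra\in(0,2)$ and $\omega_i:=x+\rho_ie_i$. Then $\omega_i\in\partial\O_i$ and $\nabla g_i(\omega_i)=0$. For $\omega\in\O_i$ we have
\[
\la e_i,\omega-\omega_i\ra\ge g_i(\omega)-g_i(\omega_i)\ge-\|\omega-\omega_i\|^2/4,
\]
and so $\|\omega-x\|^2\ge\rho_i^2+(1-\rho_i/2)\|\omega-\omega_i\|^2$. Thus $\omega_i$ is the unique nearest point, and $a_i=-e_i$. Since $\sum_ie_i=0$, the point $x$ is stationary and $D(x)=n+\sum_jc_j(\al^j)$. Now apply \eqref{fill}. \h

To go beyond $d$ derivatives, we place the stationary points on the axis of a cylinder and use perturbed pieces of the cylinder as targets. Each target can then store a digit sequence in its own angular variables.

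\begin{Lemma}\label{tube} {\bf (perturbed cylinders).} Write $\R^d=\R^j\times\R^{d-j}$, and let $Y$ be a nonempty compact subset of the unit sphere of $\R^{d-j}$. For $\zeta\in Y$, let $Q_\zeta\ge1/2$ be a polynomial on $\R^j$ of degree at most two. Suppose that its coefficients satisfy a H\"older condition in $\zeta$ with an exponent $s>r\ge1$. Then there is a closed set $\O$ with $C^r$ boundary such that
\[
\dist((u,0);\O)^2=\min_{\zeta\in Y,\,p\in\R^j}\big\{\|u-p\|^2+Q_\zeta(p)\big\},\quad u\in\R^j,
\]
and every minimizing pair gives a nearest point $(p,\sqrt{Q_\zeta(p)}\,\zeta)$.
\end{Lemma}
{\bf Proof.} Extend the coefficient vector by Lemma~\ref{ext}, and put
\[
\O:=\big\{(p,R\zeta)\;\big|\;p\in\R^j,\;\|\zeta\|=1,\;R\ge\sqrt{Q_\zeta(p)}\big\}.
\]
This set is closed and has $C^r$ boundary. The assertions are clear if $\zeta$ ranges over the whole sphere. Every extended $Q_\zeta$ is a convex combination of the original polynomials, so restricting $\zeta$ to $Y$ does not change the minimum. \h

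We apply the lemma to the following data. Let $k\ge3$, $m\ge1$, and $1\le r<km/2$. Choose an integer $b\ge4$ so large that
\[
s:=\frac{km}2\cdot\frac{\log b}{\log(2b)}>r.
\]
Put $N:=b^m$ and $t:=S_{N^{-k/2}}$. Note that $N^{-k/2}\le1/(2N)$ because $k\ge3$. Writing each term of $\al\in A$ as $m$ digits in base $b$ produces $m$ sequences. Let $y(\al)\in[0,1]^m$ be the vector of their values under $S_{1/(2b)}$. By \eqref{digits},
\begin{equation}\label{holder}
|c_i(\al)-c_i(\al')|\le C|t(\al)-t(\al')|^2,\qquad|t(\al)-t(\al')|\le C\|y(\al)-y(\al')\|^s.
\end{equation}
If $w(\al)$ is a Lipschitz function of $c_i(\al)$ and $M$ is sufficiently large, then for all $\al\in A$
\begin{equation}\label{min}
\min_{\al'\in A,\,p\in\R}\big\{(Mt(\al)-p)^2+(p-Mt(\al'))^2+w(\al')\big\}=w(\al),
\end{equation}
and the minimum is attained at $\al'=\al$, $p=Mt(\al)$. Indeed, the two squares sum to at least $M^2|t(\al)-t(\al')|^2/2$, which dominates $|w(\al)-w(\al')|$ by \eqref{holder}.

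\begin{Theorem}\label{focal} {\bf (nearly cylindrical targets).} Let $3\le k\le n-1$ and $1\le r<k(d-k-2)/2$. Then there are $n$ pairwise disjoint $C^r$ bodies in $\R^d$, each diffeomorphic to a ball, whose stationary values contain a nondegenerate interval.
\end{Theorem}
{\bf Proof.} Use the above data with $m:=d-k-2$, and write $\R^d=\R^k\times\R^{m+2}$. For $i=1,\ldots,n$, define a bi-Lipschitz mapping of $[-1,1]\times[0,1]^m$ into the unit sphere of $\R^{m+2}$ by
\[
\psi_i(\sigma,y):=\frac{\big(\cos(2\pi i/n+\sigma),\,\sin(2\pi i/n+\sigma),\,y\big)}{\sqrt{1+\|y\|^2}},
\]
and put $e_i:=\psi_i(0,0)$. For $i\le k$, let $\O_i$ be the set given by Lemma~\ref{tube} for
\[
Q_\zeta(p):=(1+c_i(\al))^2+(p_i-Mt(\al))^2,\qquad\zeta=\psi_i(\sigma,y(\al)),\quad|\sigma|\le1,\;\al\in A.
\]
The H\"older condition follows from \eqref{holder}. For $i>k$, let $\O_i:=\{(p,q)\mid\|q\|\ge1\}$.

Given small $\al^1,\ldots,\al^k$, put $u:=(Mt(\al^1),\ldots,Mt(\al^k))$ and $x:=(u,0)$. By \eqref{min}, for $i\le k$ all the points
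\[
\big(u,\,(1+c_i(\al^i))\,\psi_i(\sigma,y(\al^i))\big),\quad|\sigma|\le1,
\]
are nearest to $x$ in $\O_i$. For $i>k$, every point $(u,\zeta)$ with $\|\zeta\|=1$ is nearest. Choose the directions
\[
\zeta_1:=\psi_1(\sigma,y(\al^1)),\quad\zeta_i:=\psi_i(0,y(\al^i))\;\;(2\le i\le k),\quad\zeta_i:=e_i\;\;(k<i<n),
\]
and put $\zeta_n:=-\sum_{i<n}\zeta_i$. When $\sigma$ and all the $y(\al^i)$ vanish, we have $\zeta_n=e_n$, and the derivative of $\|\zeta_n\|^2$ in $\sigma$ is $2\sin(2\pi/n)\ne0$. The implicit function theorem therefore gives a small $\sigma$ with $\|\zeta_n\|=1$. The corresponding nearest points have $a_i=(0,-\zeta_i)$. Thus $x$ is stationary, and
\[
D(x)=n+\sum_{i=1}^kc_i(\al^i).
\]
As $J\to\infty$, the chosen nearest points tend uniformly to the distinct points $(0,e_i)$. Cutting the targets at these points and applying \eqref{fill} completes the proof. \h

For instance, the Sard property fails for some six $C^{12}$ bodies in $\R^{12}$.

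\begin{Corollary}\label{main} {\bf (smoothness required for the Sard property).} The Sard property holds for all $n$-tuples of closed targets in $\R^d$ if and only if $d=2$ or $(d,n)=(3,2)$. The equalities \eqref{exact} hold, and the estimates \eqref{asym} and \eqref{order} hold for all $d,n\ge3$.
\end{Corollary}
{\bf Proof.} The first assertion and \eqref{exact} follow from Theorems~\ref{closed}, \ref{smooth}, and \ref{viviani}. The upper estimates in \eqref{asym} and \eqref{order} follow from Theorems~\ref{smooth} and \ref{many}. The lower estimate in \eqref{asym} follows from \eqref{exact} if $n=3$, and from Theorem~\ref{focal} with $k=n-1$ if $n\ge4$.

Put $\mu:=\min\{n,d\}$. If $\mu\le16$, then $r(d,n)\ge d\ge d\mu/16$. Otherwise, Theorem~\ref{focal} with $k=\lfloor(\mu-2)/2\rfloor$ gives $r(d,n)\ge(\mu-3)(d-2)/8\ge d\mu/16$. \h

Finally, we turn to critical values of a single distance function, as defined in Section~1.

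\begin{Theorem}\label{single} {\bf (distance to one hypersurface).} Let $d\ge12$ and $1\le r<(d-3)(d+1)/16$. Then there is a compact $C^r$ hypersurface in $\R^d$, consisting of finitely many embedded spheres, such that the critical values of its distance function contain a nondegenerate interval. For $r>4d(d-1)$, the critical values of the distance to any compact $C^r$ hypersurface form a null set.
\end{Theorem}
{\bf Proof.} If $x$ is critical for a set $H$, averaging over its nearest points gives $\dist(x';H)^2\le\dist(x;H)^2+\|x'-x\|^2$. This yields an estimate of the form \eqref{quad}, which is the only property of stationary points used in the proof of Theorem~\ref{many}. That proof gives the second assertion.

For the first, take $k:=\lfloor d/4\rfloor\ge3$ and $m:=d-2k-1$. Then
\[
\frac{km}2=\frac{(d-1)^2}{16}-\Big(k-\frac{d-1}4\Big)^2\ge\frac{(d-3)(d+1)}{16}>r,
\]
so the data in \eqref{holder} are available. Write $\R^d=\R^k\times\R^k\times\R^{m+1}$, and let ${\bf e}_1,\ldots,{\bf e}_k$ be the standard basis of $\R^k$. Fix a small $\ve>0$, put $w_i(\al):=\sqrt{\ve^2+c_i(\al)}$, and choose $M$ so that \eqref{min} holds for all the $w_i$. For $i=1,\ldots,k$, let $\O_i$ be given by Lemma~\ref{tube} with $j=2k$ and
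\[
Q_\zeta(p,\xi):=\tfrac12+w_i(\al)+(p_i-Mt(\al))^2+\|\xi-{\bf e}_i\|^2,\qquad\zeta=\frac{(1,y(\al))}{\sqrt{1+\|y(\al)\|^2}}.
\]
Let also $\O_0:=\{(p,\xi,q)\mid\|q\|^2\ge1+\|\xi\|^2\}$.

Given small $\al^1,\ldots,\al^k$, put $x:=(u,v,0)$ with $u_i:=Mt(\al^i)$ and $v_i:=w_i(\al^i)$. By \eqref{min}, for $i\ge1$ we have
\[
\dist(x;\O_i)^2=\tfrac12+v_i+\tfrac12\|v-{\bf e}_i\|^2=1+\tfrac12\|v\|^2=\dist(x;\O_0)^2.
\]
The lemma provides a nearest point $\omega_i=(u,(v+{\bf e}_i)/2,q_i)$ in $\O_i$, and $\|q_i\|\le1$ because $v$ is small. The nearest points in $\O_0$ are $(u,v/2,q)$ with $\|q\|^2=1+\|v\|^2/4$. Retain the $2(m+1)$ of them for which $q$ lies on a coordinate axis. Their convex hull contains every point $(u,v/2,q)$ with $\|q\|\le(m+1)^{-1/2}$. If $\ve$ is sufficiently small, it therefore contains
\[
\omega_0:=\Big(u,\;\frac v2,\;-\frac{\sum_iv_iq_i}{1-\sum_iv_i}\Big).
\]
Since $x=\sum_iv_i\omega_i+(1-\sum_iv_i)\omega_0$, the point $x$ lies in the convex hull of the $k+2(m+1)$ chosen nearest points.

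As $J\to\infty$, these nearest points converge uniformly to distinct limits. Cut the corresponding sets at these limits to obtain disjoint bodies, and let $H$ be the boundary of their union. For large $J$, every point $x$ as above is critical for $H$, and
\[
\dist(x;H)^2=1+\tfrac12\Big(k\ve^2+\sum_{i=1}^kc_i(\al^i)\Big).
\]
These numbers fill an interval by \eqref{fill}. \h

We have not determined the exact value of $r(d,n)$ for $d,n\ge4$. When $n$ is comparable to $d$ or larger, our estimates agree only up to a constant factor, as do those of Theorem~\ref{single}. The non-Euclidean dynamics allowed in \cite{mn} are not treated here.

\small
\begin{thebibliography}{99}

\bibitem{afg} Azagra, D., Ferrera, J., G\'omez-Gil, J.: Nonsmooth Morse-Sard theorems. arXiv:1605.01513 (2016)

\bibitem{bddr} Barbet, L., Dambrine, M., Daniilidis, A., Rifford, L.: Sard theorems for Lipschitz functions and applications in optimization. Israel J. Math. {\bf 212}, 757--790 (2016)

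\bibitem{bates} Bates, S.M.: Toward a precise smoothness hypothesis in Sard's theorem. Proc. Amer. Math. Soc. {\bf 117}, 279--283 (1993)

\bibitem{ddkl} Davis, D., Drusvyatskiy, D., Kakade, S., Lee, J.D.: Stochastic subgradient method converges on tame functions. Found. Comput. Math. {\bf 20}, 119--154 (2020)

\bibitem{dries} van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press (1998)

\bibitem{ferry} Ferry, S.: When $\ve$-boundaries are manifolds. Fund. Math. {\bf 90}, 199--210 (1976)

\bibitem{fu} Fu, J.H.G.: Tubular neighborhoods in Euclidean spaces. Duke Math. J. {\bf 52}, 1025--1046 (1985)

\bibitem{grin} Grinberg, E.L.: On the smoothness hypothesis in Sard's theorem. Amer. Math. Monthly {\bf 92}, 733--734 (1985)

\bibitem{it} Itoh, J., Tanaka, M.: A Sard theorem for the distance function. Math. Ann. {\bf 320}, 1--10 (2001)

\bibitem{mn} Mordukhovich, B.S., Nam, N.M.: Applications of variational analysis to a generalized Fermat-Torricelli problem. arXiv:1009.1594 (2010)

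\bibitem{mns} Mordukhovich, B.S., Nam, N.M., Salinas, J.: Applications of variational analysis to a generalized Heron problem. arXiv:1106.0088 (2011)

\bibitem{moreira} Moreira, C.G.: Hausdorff measures and the Morse-Sard theorem. Publ. Mat. {\bf 45}, 149--162 (2001)

\bibitem{morse} Morse, A.P.: The behavior of a function on its critical set. Ann. of Math. {\bf 40}, 62--70 (1939)

\bibitem{pr} Pollack, R., Roy, M.-F.: On the number of cells defined by a set of polynomials. C. R. Acad. Sci. Paris {\bf 316}, 573--577 (1993)

\bibitem{rz} Rataj, J., Zaj\'\i\v cek, L.: Critical values and level sets of distance functions in Riemannian, Alexandrov and Minkowski spaces. arXiv:0911.4020 (2009)

\bibitem{rif} Rifford, L.: A Morse-Sard theorem for the distance function on Riemannian manifolds. Manuscripta Math. {\bf 113}, 251--265 (2004)

\bibitem{w34} Whitney, H.: Analytic extensions of differentiable functions defined in closed sets. Trans. Amer. Math. Soc. {\bf 36}, 63--89 (1934)

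\bibitem{w35} Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. {\bf 1}, 514--517 (1935)

\bibitem{yc} Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Lecture Notes Math. {\bf 1834}, Springer, Berlin (2004)

\end{thebibliography}
\end{document}
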